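# Limits of Sum-Pooled Summary Statistics for Simulation-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary networks for i.i.d. data commonly compute features of each observation, add them, and post-process the sum. Li and Tang (2026) proved that, for smooth models, such a network can approximate the posterior with rescaled squared MMD error $O(\log n/n)$. Its output has the dimension $d$ of the parameter, but it pools about $n^{d/2}$ features. We determine how far this number can be reduced under their assumptions, for features of polynomial precision and a bandwidth of order $n^{-1/2}$. For observations in $\mathbb R^{d_X}$, the worst-case width is $n^{\min(d/4,\,d_X/2,\,1)}$ up to logarithmic factors. Two successive pooling layers of constant width do better. For each model in the class, we also find the exact limiting error under an entropy budget $\kappa\log n$, when $2\kappa$ is not an integer. It is the error determined by the best $\lfloor2\kappa\rfloor$ sample moments. Hence one pooling layer of bounded width and polynomial precision can have vanishing error only in an exponential family. The lower bounds hold for every inference network and every training size.

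## 1 Introduction

In simulation-based inference (SBI), a posterior is learned from simulated pairs $(\theta,X^{(n)})$. Here $\theta\in\mathbb R^d$ is drawn from a prior, and $X^{(n)}=(X_1,\dots,X_n)$ is a dataset with $X_i\in\mathbb R^{d_X}$. A summary network compresses the dataset, and an inference network converts the result into a distribution for $\theta$. For i.i.d. data, the basic architecture is DeepSets (Zaheer et al., 2017), which sees the data only through a sum $\sum_i\phi(X_i)$. We call the dimension of $\phi$ the *pooling width*.

Li and Tang (2026) give guarantees for learned summaries in two settings. In exponential families they use the additive sufficient statistic, so the width is bounded. In general smooth models they approximate the maximum likelihood estimator (MLE), and their Corollary 2 attains error $O(\log n/n)$ with a $d$-dimensional summary. The network in that proof also pools once. However, it adds up log-likelihoods, scores and score products over a parameter grid with about $n^{d/2}$ points. The summary is thus low-dimensional only after a very wide layer.

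We ask whether this wide layer is necessary. Counting dimensions cannot settle the question, because the features may depend on $n$, may be discontinuous, and may pack several numbers into one coordinate. Counting the information in the output cannot settle it either, because the rounded MLE occupies only $O(\log n)$ bits. A lower bound must use the fact that the summary is a sum.

### 1.1 Main Contribution

We keep the large-sample assumption and the error criterion of Li and Tang, with a fixed rescaled bandwidth. Widths refer to features with $O(\log n)$ bits per coordinate. Set
$$\gamma=\min(d/4,\;d_X/2).$$

First, we show that width $n^{\gamma\wedge1}$ suffices for error $O(\log n/n)$ in every model of the class. We also construct one model, independent of $n$, in which this width is necessary. Both statements hold up to logarithmic factors. When $d\ge4$ and $d_X\ge2$, the pooling layer for that model must be almost as large as the dataset. In contrast, two pooling layers of widths $2d+1$ and $d(d+3)/2$ reach error $n^{-2}$, up to logarithms, in every model of the class.

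Second, we solve the problem with a logarithmic entropy budget, model by model. The limiting error is a step function of the budget, and each additional $\frac12\log n$ nats buys one more sample moment. The error reaches zero at a finite budget exactly for exponential families.

Both lower bounds rest on an entropy inequality for sums and on the following observation. The MLE need only preserve the score at the parameter that generated the data. But the laws $P_\theta$ share a common mixture component, and a sum processes the observations from that component in the same way for every $\theta$. On those observations it must preserve all the scores at once.

### 1.2 Related Works

Width lower bounds for DeepSets are known for universal representation and for specially constructed target functions (Wagstaff et al., 2019; Zweig and Bruna, 2022; Syed et al., 2026). Our target is the posterior of a regular model, and accuracy is required only on average. For unrestricted summaries of regular models, the basic memory cost is $\frac d2\log n$ (Hayashi and Tan, 2018; Bansal et al., 2026). We show that additivity can make this cost polynomial in $n$.

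The Pitman–Koopman–Darmois theorem ties *exact* sufficiency in bounded dimension to exponential families, and Wehenkel et al. (2026) develop this connection for mean pooling. Asymptotic sufficiency is much weaker, since the MLE has it in every regular model. The information retained by *fixed* moments is also classical (Hansen, 1982; see Frazier et al., 2018, and Li and Fearnhead, 2018, for posteriors). The efficiency of DeepSets estimators is studied in arXiv:2612.21119. To our knowledge, the converse for arbitrary $n$-dependent features and the exponent $\gamma\wedge1$ are new.

We borrow several tools.

- The entropy identity in Lemma 1 is from Kaimanovich and Vershik (1983), and the leave-one-out argument there adapts the variance drop of Artstein et al. (2004).
- Theorem 1 is related in spirit to inverse Littlewood–Offord theory (Nguyen and Vu, 2011) and to the coin problem (Braverman et al., 2020).
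- One step of Theorem 2 follows Bickel's proof of the convolution theorem (Bickel et al., 1993).
- The upper bounds use known ideas: expansions of the log-likelihood (Huggins et al., 2017), identification by $2d+1$ random features (Shalizi, 2021), and expansion around a pilot estimator (Le Cam, 1956).

### 1.3 Notation

The prior density is $\pi$. Given $\theta$, the observations are i.i.d. from $P_\theta$, with density $p_\theta$ on $\mathcal X\subseteq\mathbb R^{d_X}$. The score is $s_\theta=\nabla_\theta\log p_\theta$ and the Fisher information is $I(\theta)$. We write $\mathbb E$ for the joint expectation, $\mathbb E_\theta$ for the expectation given $\theta$, and $Pf=\int f\,dP$. The centred functions in $L^2(Q)$ form $L_0^2(Q)$. Entropy, mutual information and total variation are $H$, $\mathrm{MI}$ and $\mathrm{TV}$. For complex $Y$, $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

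Constants $c,C$, and those hidden in $\lesssim$, depend neither on $n$ nor on the summary. The letter $L$ stands for $(\log n)^C$, where $C$ may change between occurrences. Throughout, $n$ is sufficiently large.

### 1.4 Organization

Section 2 defines pooled summaries and their error. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the assumption and all proofs.

## 2 Pooled Summaries and Posterior Inference

### 2.1 Compression Error

We use the Gaussian-kernel maximum mean discrepancy (MMD) with bandwidth $h=\tilde h/\sqrt n$, for a fixed $\tilde h>0$. By Fourier inversion, the rescaled criterion of Li and Tang is
$$D_n(\mu,\nu)=n^{-d/2}\mathrm{MMD}_h^2(\mu,\nu)=\int\Big|\int e^{i\sqrt n\,t^\top\theta}(\mu-\nu)(d\theta)\Big|^2w(t)\,dt,$$
where $w(t)=(2\pi)^{-d}e^{-\tilde h^2\|t\|^2/2}$. In particular, $D_n\lesssim\mathrm{TV}^2$.

The *compression error* $\mathcal E_n(S)$ of a statistic $S$ is the expectation of $D_n$ between the posteriors given $X^{(n)}$ and given $S$. Let $\psi_t(S)=\mathbb E[e^{i\sqrt n\,t^\top\theta}\mid S]$. The tower rule gives
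$$\mathcal E_n(S)=\int\mathbb E\operatorname{Var}\big(\psi_t(X^{(n)})\mid S\big)\,w(t)\,dt=\int\big(\mathbb E|\psi_t(X^{(n)})|^2-\mathbb E|\psi_t(S)|^2\big)\,w(t)\,dt.\tag{1}$$

Any posterior estimator computed from $S$ and independent randomness has expected error at least $\mathcal E_n(S)$, as in Property 3 of Li and Tang. This covers all inference networks, as well as ABC–MCMC refinement with a fixed summary. For a learned summary, we condition on the training set.

### 2.2 Width and Entropy

A *pooled summary* is $S=\sum_{i=1}^n\phi(X_i)$, where $\phi$ is measurable and takes finitely many values in an abelian group. Both $\phi$ and the group may depend on $n$ and on the model. We measure the cost of $S$ by $H(S\mid\theta)$, which is at most the logarithm of the number of its values.

The summary has *width $p$ and precision $A$* if $\phi$ takes values in $\mathbb Z^p\cap[-n^A,n^A]^p$. In that case
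$$H(S\mid\theta)\le(A+2)\,p\log n.\tag{2}$$

A *two-layer summary* is a pair $\big(S^0,\sum_i\phi^1(X_i,S^0)\big)$, where $S^0$ is a pooled summary.

**Remark 1.** Some limit on precision is needed. If $c(x)$ is the index of a histogram cell, the single feature $(n+1)^{c(x)}$ records the whole histogram.

Stable real-valued networks are covered. Suppose the features are bounded by $n^A$, and the map from their sum to the posterior estimate is $n^A$-Lipschitz from $\ell_\infty$ to $D_n^{1/2}$. Rounding the features to multiples of $n^{-A-2}$ then moves the estimate by at most $1/n$ in $D_n^{1/2}$.

## 3 Theoretical Investigation

We start with an inequality that involves no statistical model. We then apply it under Assumption 1 of Appendix A, which is Assumption 2 of Li and Tang. It asks for three derivatives of the log-density in $\theta$, Lipschitz dependence on $x$, light tails, and identifiability in KL divergence.

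### 3.1 Entropy Inequality

Let $X_1,X_2,\dots$ be i.i.d. from a law $Q$, and let $S_m=\sum_{i\le m}\phi(X_i)$ have entropy $H_Q(S_m)$. Define a self-adjoint operator $0\preceq T_m\preceq\mathrm{Id}$ on $L_0^2(Q)$ by
$$\langle f,T_mf\rangle=\frac1m\operatorname{Var}\Big(\mathbb E\Big[\sum_{i\le m}f(X_i)\,\Big|\,S_m\Big]\Big).$$
When $\|f\|=1$, this is the fraction of the variance of $\sum_if(X_i)$ explained by $S_m$.

**Theorem 1 (Entropy inequality).** *The following hold for every finite-valued $\phi$ in an abelian group.*

*(a) Let $V\subset L_0^2(Q)$ be an $r$-dimensional space of bounded functions, and let $\eta>0$. If $\langle f,T_mf\rangle\ge\eta\|f\|^2$ on $V$, then*
$$H_Q(S_m)\ge\big(r/2-o(1)\big)\log m,$$
*where the $o(1)$ term, as $m\to\infty$, depends only on $(Q,V,\eta)$.*

*(b) Let $f_1,\dots,f_M\in L_0^2(Q)$ be orthonormal with $|f_j|\le\sqrt2$. If $\sum_j\langle f_j,T_mf_j\rangle\ge M/2$, then*
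$$H_Q(S_m)\ge\frac M{32}\log\frac m{2M}.$$

**Remark 2.** The constant $r/2$ is attained by a histogram with $r+1$ cells. Thus, to first order, explaining any fixed fraction of $r$ sums costs as much as recording $r$ counts exactly.

### 3.2 Bounded Width and Exponential Families

For bounded $g:\mathcal X\to\mathbb R^k$, let $J_g(\theta)\preceq I(\theta)$ be the covariance of the $L^2(P_\theta)$ projection of $s_\theta$ onto $\operatorname{span}(1,g_1,\dots,g_k)$. This is the Godambe information of the moments $g$. Define
$$\Phi(J)=(2\pi)^{-d/2}\sqrt{\frac{\det J}{\det(\tilde h^2J+2\,\mathrm{Id})}},\qquad\mathcal R_k=\inf_g\mathbb E\big[\Phi(I(\theta))-\Phi(J_g(\theta))\big].$$

**Theorem 2 (Exact limit).** *Suppose Assumption 1 holds. If $k\ge0$ is an integer and $k<2\kappa<k+1$, then*
$$\lim_{n\to\infty}\ \inf\big\{\mathcal E_n(S):S\text{ pooled},\ H(S\mid\theta)\le\kappa\log n\big\}=\mathcal R_k.$$
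*Moreover, $\mathcal R_k=0$ if and only if the model is a possibly curved exponential family with at most $k$ statistics. That is, $p_\theta=p_0\exp\{\eta(\theta)^\top g-a(\theta)\}$ a.e. for some measurable $g:\mathcal X\to\mathbb R^k$.*

Combining this with (2) gives the following.

**Corollary 1.** *Suppose Assumption 1 holds and the model is not a finite-dimensional exponential family. Then pooled summaries of fixed width and fixed precision $A$ satisfy $\liminf_n\mathcal E_n(S)>0$.*

**Remark 3.** The corollary applies to the logistic location model with prior proportional to $e^{-\theta^4}$, because the scores $\tanh((x-\theta)/2)$ are linearly independent. In this model one number, the MLE, is asymptotically sufficient. No bounded number of sums of polynomial precision is.

### 3.3 Growing Width

**Theorem 3 (Lower bound).** *For all $d,d_X\ge1$, there is a model satisfying Assumption 1, independent of $n$, with the following property. If $2\le H\le n/(\log n)^3$, then every pooled summary with $H(S\mid\theta)\le H$ satisfies*
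$$\mathcal E_n(S)\ge\frac{c\,H^{-1/\gamma}}{(\log H)^{12}}-\frac Ln.$$

**Theorem 4 (Upper bounds).** *Under Assumption 1, the following summaries exist, all with precision $2d_X+2$.*

*(a) For each $1\le p\le n$, a pooled summary of width at most $p$ with $\mathcal E_n\le Lp^{-1/\gamma}$.*

*(b) A pooled summary of width $n+2d+1$ with $\mathcal E_n\le Ln^{-4}$.*

*(c) A two-layer summary of widths $2d+1$ and $d(d+3)/2$ with $\mathcal E_n\le Ln^{-2}$.*

**Corollary 2 (Optimal width).** *Fix $A\ge2d_X+2$ and $C_1>0$. Let $p_n^*$ be the least width of a pooled summary with precision $A$ and $\mathcal E_n\le C_1\log n/n$. Then*
$$p_n^*\le L\,n^{\min(d/4,\,d_X/2,\,1)}$$
*for every model satisfying Assumption 1. For the model of Theorem 3,*
$$p_n^*\ge n^{\min(d/4,\,d_X/2,\,1)}/L.$$

The upper bound follows from Theorem 4(a) when $\gamma<1$, and from Theorem 4(b) otherwise. The lower bound follows from Theorem 3 and (2).

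**Remark 4.** The exponent $d/2$ in the construction of Li and Tang can therefore be at least halved, but it cannot be brought to zero with one pooling layer. A second look at the data removes the obstruction. Equivariant blocks, as in their toy experiment, provide such a second look. So does their *Refine+* procedure, which retrains the summary around the observation. Refinement with a fixed pooled summary remains subject to Theorems 2 and 3.

## 4 Discussion

For the smooth i.i.d. models considered here, the output dimension of a summary network can greatly understate the size of its pooling layer. With one layer of polynomial precision, bounded width gives vanishing error only in exponential families. The tolerance $\log n/n$ can require width close to $n$.

Our upper bounds concern the compression error, and we do not bound the number of simulations needed to learn these summaries. We have not determined the logarithmic factors in Corollary 2, or the limit in Theorem 2 when $2\kappa$ is an integer. The proofs use independence and cancellation in a group, so they do not address dependent data or max-pooling.

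## References

- Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* 17.
- Bansal, V., Poudel, P. S. and Scott, J. G. (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.
- Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.
- Braverman, M., Garg, S. and Woodruff, D. (2020). The coin problem with applications to data streams. *FOCS.*
- Frazier, D., Martin, G., Robert, C. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105.
- Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.
- Hayashi, M. and Tan, V. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* 64.
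- Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS.*
- Kaimanovich, V. and Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11.
- Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. *Third Berkeley Symposium.*
- Li, R. and Tang, R. (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.
- Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105.
- *Neural estimation with Deep Sets: sample-size transfer and statistical efficiency* (2026). arXiv:2612.21119.
- Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood–Offord theorems. *Adv. Math.* 226.
- Shalizi, C. (2021). A note on simulation-based inference by matching random features. Preprint.
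- Syed, A., Nambiar, A. and Siegel, J. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I. and Osborne, M. (2019). On the limitations of representing functions on sets. *ICML.*
- Wehenkel, A., Kagan, M., Heinrich, L. and Pollard, C. (2026). It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.
- Zaheer, M. et al. (2017). Deep Sets. *NeurIPS.*
- Zweig, A. and Bruna, J. (2022). Exponential separations in symmetric neural networks. *NeurIPS.*

## Appendix A. Assumption and Basic Consequences

**Assumption 1.** For $\theta\in\mathbb R^d$, let $p_\theta=e^{-l(\cdot,\theta)}$ be a Lebesgue density on $\mathcal X$. There are $C,\alpha_3>0$, $\alpha_0,\alpha_1,\alpha_4,\alpha_5\ge0$ and $\alpha_2>\max(1,2\alpha_1)$ such that the following hold.

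1. The $\theta$-derivatives of $l$ of orders $0$ to $3$ are bounded by $C(1+\|x\|)^{\alpha_0}(1+\|\theta\|)^{\alpha_1}$. The increments of $l$ and $\nabla_\theta l$ between $x$ and $x'$ are at most $C(1+\|x\|+\|x'\|)^{\alpha_0}(1+\|\theta\|)^{\alpha_1}\|x-x'\|$.
2. The prior satisfies $C^{-1}e^{-C\|\theta\|^{\alpha_2}}\le\pi(\theta)\le Ce^{-\|\theta\|^{\alpha_2}/C}$ and $|\log\pi(\theta)-\log\pi(\theta')|\le C(1+\|\theta\|+\|\theta'\|)^{\alpha_2-1}\|\theta-\theta'\|$.
3. The data satisfy $\mathbb E_\theta\exp\{(\|X\|/[C(1+\|\theta\|)^{\alpha_4}])^{\alpha_3}\}\le2$.
4. We have $\mathrm{KL}(P_\theta\|P_{\theta'})\ge C^{-1}\min(\|\theta-\theta'\|^2,1)$. Also $I(\theta)=\mathbb E_\theta s_\theta s_\theta^\top=\mathbb E_\theta\nabla_\theta^2l$, and $\|I(\theta)-I(\theta')\|\le C(1+\|\theta\|+\|\theta'\|)^{\alpha_5}\|\theta-\theta'\|$.

Since $\sqrt{p_\theta(x)}$ is $C^1$ in $\theta$ and $I$ is continuous, the model is differentiable in quadratic mean and $P_\theta s_\theta=0$ (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2). The map $\theta\mapsto s_\theta\sqrt{p_\theta}$ is continuous in $L^2$, because it is pointwise continuous and its norm is continuous. Expanding the KL bound gives $I(\theta)\succeq c\,\mathrm{Id}$.

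Choose a centred ball $\Theta_n$ of radius $L$ with prior mass at least $1-n^{-20}$. Choose $\mathcal X_n=\mathcal X\cap B(0,L)$ with $P_\theta(\mathcal X_n)\ge1-n^{-20}$ for $\theta\in\Theta_n$. On $\mathcal X_n\times2\Theta_n$, the bounds and Lipschitz constants in item 1 are at most $L$.

For $\theta,\theta'\in\Theta_n$, integration along a segment gives $\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le L\|\theta-\theta'\|$. Hence, by Cauchy–Schwarz,
$$|(P_\theta-P_{\theta'})y|\le L\|\theta-\theta'\|\,\big((P_\theta+P_{\theta'})y^2\big)^{1/2}.\tag{3}$$

Finally, suppose the log-ratio of the densities of $\mu$ and $\nu$ oscillates by at most $\varepsilon$ on a set $B$. Conditioning on $B$ shows that
$$\mathrm{TV}(\mu,\nu)\le\varepsilon+\mu(B^c)+\nu(B^c).\tag{4}$$

## Appendix B. Proof of Main Results

The lemmas stated in this appendix are proved in Appendix C.

### B.1 Proof of Theorem 1

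**Lemma 1.** *In the setting of Section 3.1, the following hold.*

*(a) $H_Q(S_m)=\sum_{j\le m}\mathrm{MI}(X_1;S_j)$.*

*(b) $T_{m+1}\preceq T_m-(T_m-T_m^2)/m$. In particular, $T_m$ is nonincreasing.*

*(c) Let $f_1,\dots,f_r\in L_0^2(Q)$ be orthonormal, with $\sum_af_a^2\le\beta m$ and $\beta\le1$. Put $\tau=\sum_a\langle f_a,T_mf_a\rangle$. Then*
$$m\,\mathrm{MI}(X_1;S_m)\ge\frac{\tau^2}{2r(1+\beta)^2}.$$

For Theorem 1(b), Lemma 1(b,c) with $\beta=1$ gives $\mathrm{MI}(X_1;S_j)\ge M/(32j)$ for $2M\le j\le m$. Summing over $j$ proves the claim.

For Theorem 1(a), we show that $T_j$ behaves like a projection at most scales $j$. Let $t_j$ and $e_j$ be the traces on $V$ of the quadratic forms of $T_j$ and $T_j-T_j^2$. Put $K=\lceil(\log m)^4\rceil$ and $j'=\lfloor j/K\rfloor$. By Lemma 1(b), $t_j$ is nonincreasing in $[0,r]$, and
$$\sum_{j<m}\frac{e_j}j\le r,\qquad\sum_{K\le j<m}\frac{t_{j'}-t_j}j\le\sum_{i\ge1}(t_i-t_{i+1})\sum_{i<j<(i+1)K}\frac1j\le r\log(2K).$$
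Call $j\in[K,m)$ *good* if $e_j+t_{j'}-t_j\le(\log m)^{-1/2}$. By Markov's inequality,
$$\sum_{j\text{ good}}1/j=(1-o(1))\log m.$$

Fix a good $j$. Since $\|T_jf\|\ge\eta\|f\|$ on $V$, there are $f_1,\dots,f_r\in V$ of norm at most $1/\eta$ for which the functions $u_a=T_jf_a$ are orthonormal. As $0\preceq T_j\preceq T_{j'}\preceq\mathrm{Id}$,
$$1-\langle u_a,T_ju_a\rangle=\langle f_a,(T_j^2-T_j^3)f_a\rangle\le e_j/\eta^2=o(1),$$
$$\|T_{j'}f_a-u_a\|^2\le\langle f_a,(T_{j'}-T_j)f_a\rangle\le(t_{j'}-t_j)/\eta^2=o(1).$$

We have $\|f_a\|_\infty\le C$, and
$$(T_{j'}f_a)(X_1)=\mathbb E\Big[\,\mathbb E\Big[\sum_{i\le j'}f_a(X_i)\,\Big|\,S_{j'}\Big]\,\Big|\,X_1\Big].$$
This variable is bounded by $Cm$. By Jensen's inequality and Hoeffding's lemma, it is sub-Gaussian with variance proxy $Cj'$. Its absolute value therefore exceeds $\sqrt j/\log m$ with probability at most $2e^{-c(\log m)^2}$.

Truncate each $T_{j'}f_a$ at that level, centre it, and apply Gram–Schmidt. This gives orthonormal $g_a\in L_0^2(Q)$ with $\|g_a-u_a\|=o(1)$ and $\sum_ag_a^2=o(j)$. Lemma 1(c) now yields $j\,\mathrm{MI}(X_1;S_j)\ge r/2-o(1)$, uniformly over good $j$ and over $\phi$. Lemma 1(a) completes the proof. ∎

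### B.2 Proof of Theorem 2

In this subsection and the next, $m=\lfloor n/(\log n)^2\rfloor$. For $F\in L^2(Q)$, put
$$v_m(F)=\frac1m\,\mathbb E_Q\operatorname{Var}\Big(\sum_{i\le m}F(X_i)\,\Big|\,S_m\Big).$$
This nonnegative quadratic form is unchanged by adding constants to $F$. For centred $F$, it equals $\|F\|^2-\langle F,T_mF\rangle$.

**Lemma 2 (Common component).** *Let $P\ge\lambda Q$ be probability measures, with $0<\lambda<1$, and let $T_m$ and $v_m$ be defined under $Q$. The following hold for large $n$, with the constants and the threshold for $n$ depending only on $\lambda$ and $B$.*

*(a) $H_P(S_n)\ge(1-e^{-\lambda n/8})H_Q(S_m)$.*

*(b) If $f\in L_0^2(Q)$ and $|f|\le B$, the laws of $S_n$ under $P$ and $P+fQ/\sqrt n$ satisfy $\mathrm{TV}^2\lesssim\langle f,T_mf\rangle+m/n$.*

*(c) If $F$ is real and $|F|\le B$ holds $Q$-a.e., then*
$$\mathbb E_P\operatorname{Var}\big(e^{in^{-1/2}\sum_{j\le n}F(X_j)}\mid S_n\big)\ge c\,v_m(F)-n^{-2}.$$

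**Lemma 3 (Pilot estimator).** *Under Assumption 1, some pooled summary $S^0$ of width $2d+1$ and precision $2$ determines an estimator $\tilde\theta\in\Theta_n\cap n^{-1}\mathbb Z^d$ with $\mathbb P(\|\tilde\theta-\theta\|>L/\sqrt n)\le n^{-10}$.*

**Lemma 4 (Gaussian approximation).** *Let $\Delta_n=n^{-1/2}\sum_js_\theta(X_j)$ and $I=I(\theta)$. Under Assumption 1, uniformly in $t$,*
$$\mathbb E\Big|\psi_t(X^{(n)})-\exp\big(i\sqrt n\,t^\top\theta+it^\top I^{-1}\Delta_n-\tfrac12t^\top I^{-1}t\big)\Big|^2\le L/n.$$

**Step 1: Preliminaries.** For $J\succeq0$, let
$$\chi(t,J)=\inf_{v\in\mathbb R^d}\exp(v^\top Jv-2t^\top v).$$
This function is upper semicontinuous. It equals $e^{-t^\top J^{-1}t}$ for invertible $J$, and it vanishes when $t\notin\operatorname{range}J$. A Gaussian integral gives $\int\chi(t,J)w(t)\,dt=\Phi(J)$. Writing $c_n(t)=\mathbb E|\psi_t(S)|^2$, we obtain from (1) and Lemma 4 that
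$$\mathcal E_n(S)=\mathbb E\Phi(I(\theta))-\int c_n(t)w(t)\,dt+o(1).\tag{5}$$

For a possibly unbounded $g$, let $\bar s_\theta$ be the projection of $s_\theta$ onto $\operatorname{span}(1,g)\cap L_0^2(P_\theta)$, and let $J_g(\theta)$ be its covariance. The map $g^K=\lfloor Kg\rfloor\mathbf 1\{\|g\|\le K\}$ takes finitely many integer values. If $u^\top\bar s_\theta=a_0+a^\top g$, then $a_0+a^\top g^K/K\to u^\top\bar s_\theta$ in $L^2(P_\theta)$. Hence every limit point of $J_{g^K}(\theta)$ dominates $J_g(\theta)$. Since $\Phi$ is continuous and monotone,
$$\liminf_{K\to\infty}\Phi(J_{g^K}(\theta))\ge\Phi(J_g(\theta)).\tag{6}$$

**Step 2: One set of moments serves all parameters.** Take pooled summaries with $H(S\mid\theta)\le\kappa\log n$. Let $Q$ have density $q\propto\exp\{-(1+\|x\|)^{\alpha_0+1}\}$ on $\mathcal X$. By Assumption 1(1), $P_\theta\ge\lambda_\theta Q$, where $\lambda_\theta>0$ is bounded below on compact sets. Applying Lemma 2(a) on compact sets of prior mass close to one gives
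$$H_Q(S_m)\le(\kappa+o(1))\log m.$$

Pass to a subsequence along which $\mathcal E_n(S)$ tends to its lower limit and the operators $T_m$ converge weakly to some $T\succeq0$. The rank of $T$ is at most $k$. Otherwise $T$ would be positive definite on a $(k+1)$-dimensional space of bounded functions, and Theorem 1(a) would contradict $2\kappa<k+1$.

Let $g_1,\dots,g_k$ span the range of $T$. Let $\mathcal N$ be the set of bounded $f\in L_0^2(Q)$ with $Q(fg)=0$. Then $\langle f,T_mf\rangle\to0$ for every $f\in\mathcal N$.

A function $y\in L_0^2(P_\theta)\subset L^2(Q)$ is $P_\theta$-orthogonal to $\{fq/p_\theta:f\in\mathcal N\}$ exactly when $Q(yf)=0$ for all $f\in\mathcal N$. By linear algebra, this means $y\in\operatorname{span}(1,g)$. So $s_\theta-\bar s_\theta$ is the projection of $s_\theta$ onto the closure of $\{fq/p_\theta:f\in\mathcal N\}$. A countable $L^2(Q)$-dense subset of $\mathcal N$ gives the same closure for every $\theta$. By Gram–Schmidt, $\bar s_\theta(x)$ can therefore be chosen jointly measurable.

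Write $J=J_g(\theta)$ and $\bar\Delta_n=n^{-1/2}\sum_j\bar s_\theta(X_j)$. For $u\in\mathbb R^d$, put $\Lambda_n=\exp(u^\top\bar\Delta_n-u^\top Ju/2)$, and let $\Lambda$ be its lognormal limit under $P_\theta$. We claim that, for all $\theta,u,K$ and all functions $a_n$ of $S$ with $|a_n|\le1$,
$$\limsup_n\big|\mathbb E_{\theta+u/\sqrt n}\,a_n-\mathbb E_\theta[a_n(\Lambda_n\wedge K)]\big|\le\mathbb E_\theta(\Lambda-K)_+.\tag{7}$$

To see this, fix $\delta>0$. Choose a bounded $b\in L_0^2(P_\theta)$ and $f\in\mathcal N$ such that, in $L^2(P_\theta)$,
$$\|b-u^\top\bar s_\theta\|+\|fq/p_\theta-u^\top(s_\theta-\bar s_\theta)\|\le\delta.$$
Let $P=(1+b/\sqrt n)P_\theta\ge\lambda_\theta Q/2$ and $P'=P+fQ/\sqrt n$. Differentiability in quadratic mean gives
$$\limsup_n\mathrm{TV}\big(P_{\theta+u/\sqrt n}^{\otimes n},P'^{\otimes n}\big)\le\delta.$$
By Lemma 2(b), the expectations of $a_n$ under $P'$ and $P$ differ by $o(1)$.

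The likelihood ratio $\Lambda_n^b=\prod_j(1+b(X_j)/\sqrt n)$ is bounded in $L^2$, and its logarithm is $n^{-1/2}\sum_jb(X_j)-\|b\|^2/2+o_P(1)$. By the central limit theorem, $(\Lambda_n^b,\Lambda_n)$ converges in law to a jointly lognormal pair $(\Lambda^b,\Lambda)$. The left side of (7) is thus at most $\delta+\mathbb E_\theta|\Lambda^b-\Lambda\wedge K|$. As $\delta\to0$, we have $\mathbb E_\theta|\Lambda^b-\Lambda|\to0$, which proves (7).

**Step 3: Lower bound.** Fix $t$. Put $a_n=\overline{\psi_t(S)}$ and $Z_n=e^{i\sqrt n\,t^\top\theta}a_n$, so that $\mathbb EZ_n=\mathbb E|Z_n|^2=c_n(t)$. Take a further subsequence along which $c_n(t)$ tends to its upper limit $c_*$ and
$$(\theta,J,\bar\Delta_n,Z_n)\Rightarrow(\theta,J,\Delta,Z).$$
Given $\theta$, the vector $\Delta$ has law $N(0,J)$.

Let $y$ be bounded and continuous. Substitute $\theta+u/\sqrt n$ for $\theta$, and use the $L^1$-continuity of translations of $y\pi$. This gives
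$$\mathbb E[y(\theta)Z_n]=e^{it^\top u}\int y(\theta)\pi(\theta)e^{i\sqrt n\,t^\top\theta}\,\mathbb E_{\theta+u/\sqrt n}[a_n]\,d\theta+o(1).$$
Apply (7), letting $n\to\infty$ and then $K\to\infty$. As $y$ is arbitrary, almost surely
$$\mathbb E[Z\mid\theta]=e^{it^\top u-u^\top Ju/2}\,\mathbb E[Ze^{u^\top\Delta}\mid\theta]\quad\text{for all }u\in\mathbb Q^d.$$
The right side is entire in $u$, so we may set $u=iv$ with $v$ real. Minimizing over $v$ gives
$$|\mathbb E[Z\mid\theta]|\le\chi(t,J)^{1/2}\,\mathbb E[|Z|\mid\theta].$$
By Cauchy–Schwarz, $c_*\le(\mathbb E\chi(t,J))^{1/2}c_*^{1/2}$, and so $c_*\le\mathbb E\chi(t,J)$.

This holds for every $t$ with the same $g$. Fatou's lemma, (5) and (6) now give
$$\liminf_n\mathcal E_n(S)\ge\mathbb E[\Phi(I)-\Phi(J_g)]\ge\mathcal R_k.$$

**Step 4: Upper bound.** By (6), we may restrict to maps $g$ with finitely many integer values. Drop coordinates until $1$ and the remaining coordinates are linearly independent. If none remain, the bound is immediate from (5). Otherwise $\Sigma(\theta)=\operatorname{Cov}_\theta(g)$ is invertible for every $\theta$.

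An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Hence $\sum_jg(X_j)$ costs at most $\frac k2\log n+O(1)$.

These moments need not identify $\theta$ globally, so we append a cheap consistent estimator. Let $x_1,x_2,\dots$ be dense among the points of $\mathcal X$ whose neighbourhoods all meet $\mathcal X$ in positive measure. For $j\le K$, let $N_j$ count the observations in a ball around $x_j$ that meets $\mathcal X$ in measure $\rho/n$. Given $\theta$, the ratio $N_j/\rho$ has mean tending to $p_\theta(x_j)$ and variance at most $p_\theta(x_j)/\rho+o(1)$. For fixed $K$ and $\rho$, Assumption 1 gives
$$H(N_j\mid\theta)\le\mathbb E\log\big(e(1+\mathbb E_\theta N_j)\big)=O(1).$$

The sequence $(p_\theta(x_j))_{j\ge1}$ determines $P_\theta$, and hence $\theta$. So $\theta$ is a limit in probability of continuous functions of finitely many of its terms. Let $K$ and $\rho$ grow slowly, by a diagonal choice. The counts then cost $o(\log n)$ and determine an estimator $\check\theta$ with $\mathbb P(\|\check\theta-\theta\|>r_n)\to0$ for some $r_n\to0$. The combined summary is pooled, and it meets the budget because $k<2\kappa$.

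Let $\bar g$ be the sample mean of $g$. The map $\vartheta\mapsto P_\vartheta g$ has the continuous derivative $G(\vartheta)=P_\vartheta(gs_\vartheta^\top)$, and $J_g=G^\top\Sigma^{-1}G$. Let $\theta_1$ minimize $\|P_\vartheta g-\bar g\|$ over $\|\vartheta-\check\theta\|\le r_n$. With $J_g^+$ the pseudoinverse, define
$$\theta_2=\theta_1+(J_g^+G^\top\Sigma^{-1})(\theta_1)\,(\bar g-P_{\theta_1}g),\qquad a_n=\chi(t,J_g(\theta_1))^{1/2}e^{-i\sqrt n\,t^\top\theta_2}.$$

Where $J_g(\theta)$ is invertible, $G(\theta)$ is injective. There $\theta_1-\theta=O_P(n^{-1/2})$, and $\sqrt n(\theta_2-\theta)\Rightarrow N(0,J_g(\theta)^{-1})$. Where $t\notin\operatorname{range}J_g(\theta)$, upper semicontinuity gives $a_n\to0$ in probability. By Fubini's theorem, for almost every $t$ these two cases cover almost every $\theta$. For such $t$,
$$c_n(t)\ge2\operatorname{Re}\mathbb E[e^{i\sqrt n\,t^\top\theta}a_n]-\mathbb E|a_n|^2\longrightarrow\mathbb E\chi(t,J_g(\theta)).$$
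By (5) and Fatou's lemma, $\limsup_n\mathcal E_n(S)\le\mathbb E[\Phi(I)-\Phi(J_g)]$. Taking the infimum over $g$ proves the limit.

**Step 5: Exponential families.** In an exponential family with statistic $g$, all scores lie in $\operatorname{span}(1,g)$. Then $J_g=I$, and (6) gives $\mathcal R_k=0$.

Conversely, suppose $\mathcal R_k=0$. There are bounded maps $g^{(j)}$ with $\Phi(J_{g^{(j)}}(\theta))\to\Phi(I(\theta))$ for almost every $\theta$. For $0\preceq J\preceq I(\theta)$, the equality $\Phi(J)=\Phi(I(\theta))$ forces $J=I(\theta)$. So the projected scores converge to $s_\theta$ in $L^2(P_\theta)$, and therefore in $L^2(Q)$.

Take any $k+1$ score coordinates, at possibly different such values of $\theta$. Their $Q$-covariance matrix is a limit of singular matrices, so it is singular. By dominated convergence, $\theta\mapsto\log p_\theta$ is $C^1$ into $L^2(Q)$, and the singularity extends to all parameter values. Hence all scores lie in one space $\operatorname{span}(1,g_1,\dots,g_k)$. Integration along segments shows that $\log p_\theta-\log p_0$ lies in that space too. ∎

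### B.3 Proof of Theorem 3

**Step 1: The model.** The model is a mixture of two components. One identifies $\theta$. In the other, each of a sequence of small parameter cubes has its own score direction.

Let $b_j$ be the largest power of $1/2$ with $b_j^d\le c_0/(j\log^2(j+1))$, where $c_0$ is small enough that $\sum_jb_j^d\le1$. By greedy packing, choose dyadic cubes $D_j=\theta_j+b_j[0,1]^d\subset[0,1]^d$ with disjoint interiors.

On $C_0=[0,1]^{d_X}$, let $f_j(x)=\sqrt2\cos(2\pi k_j^\top x)$, for distinct $k_j\in\{1,2,\dots\}^{d_X}$ with $\|k_j\|\lesssim j^{1/d_X}$. These functions are centred and orthonormal under the uniform law $Q$ on $C_0$. Define
$$\delta_j=\frac{j^{-1/(2\gamma)}}{\log^5(j+1)},\qquad F(x,\theta)=\sum_{j\ge1}\delta_jb_j\,\omega\Big(\frac{\theta-\theta_j}{b_j}\Big)f_j(x),$$
where $0\ne\omega\in C_c^\infty((0,1)^d)$ is scaled so that $|F|\le1/4$.

Since $1/(2\gamma)=\max(2/d,1/d_X)$, we have $\delta_j/b_j^2\to0$ and $\delta_j\|k_j\|\lesssim1$. The terms of $F$ have disjoint supports in $\theta$. So $F$ is $C^3$ in $\theta$ with bounded derivatives, and $F$ and $\nabla_\theta F$ are uniformly Lipschitz in $x$.

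List $\mathbb Z^d=\{z_1,z_2,\dots\}$ by nondecreasing norm, so that $\|z_j\|\le j\lesssim(1+\|z_j\|)^d$. Let $C_j=C_0+(2j,0,\dots,0)$ and $\mathcal X=\bigcup_{j\ge0}C_j$. Take $\pi(\theta)\propto e^{-\|\theta\|^6}$ and
$$p_\theta(x)=\begin{cases}\frac12e^{F(x,\theta)}\big/Q(e^{F(\cdot,\theta)}),&x\in C_0,\\[3pt]\frac12e^{-\|z_j-\theta\|^2/2}\big/\sum_{z\in\mathbb Z^d}e^{-\|z-\theta\|^2/2},&x\in C_j,\ j\ge1.\end{cases}$$

We check the four items of Assumption 1.

1. The last denominator is smooth, positive and periodic, and distinct cubes $C_j$ are at distance at least one. So item 1 holds with $\alpha_0=\alpha_1=2$.
2. Item 2 holds with $\alpha_2=6$.
3. On $C_j$ with $j\ge1$, we have $\|x\|\lesssim(1+\|\theta\|)^d(1+\|z_j-\theta\|)^d$. So item 3 holds with $\alpha_3=1/d$ and $\alpha_4=d$.
4. The discrete Gaussian is an exponential family with natural parameter $\theta$. Its covariance is smooth, periodic and positive definite. The mixture weights are constant, so $\mathrm{KL}(P_\theta\|P_{\theta'})\gtrsim\|\theta-\theta'\|^2$. Both expressions for $I(\theta)$ equal $\frac12\operatorname{Cov}_\theta(z)+\frac12\operatorname{Cov}_\theta(\nabla_\theta F\mid C_0)$, which is bounded and Lipschitz.

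Moreover, $P_\theta\ge Q/4$ for all $\theta$, and $s_\theta$ is uniformly bounded on $C_0$.

**Step 2: From posteriors to scores.** Conditioning also on $\theta$ can only reduce the expected variance in (1). For any $Y$ and $Y'$, we have $\operatorname{Var}Y\ge\frac12\operatorname{Var}Y'-\mathbb E|Y-Y'|^2$. So Lemma 4 gives
$$\mathcal E_n(S)+\frac Ln\gtrsim\int_{[0,1]^d}\int_{\|t\|\le1}\mathbb E_\theta\operatorname{Var}\big(e^{it^\top I(\theta)^{-1}\Delta_n}\mid S\big)\,dt\,d\theta.$$
By Lemma 2(c), the integrand is at least $c\,v_m(t^\top I(\theta)^{-1}s_\theta)-n^{-2}$.

Let $s_{\theta,1}$ be the first coordinate of the score. Since $v_m$ is a nonnegative quadratic form and $I$ is bounded,
$$\int_{\|t\|\le1}v_m(t^\top I(\theta)^{-1}s_\theta)\,dt\gtrsim v_m(s_{\theta,1}).$$
For $\theta\in D_j$, the restriction of $s_{\theta,1}$ to $C_0$ is $\delta_j(\partial_1\omega)((\theta-\theta_j)/b_j)f_j$ plus a constant. Integrating over each $D_j$ gives
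$$\mathcal E_n(S)+\frac Ln\gtrsim\sum_{j\ge1}b_j^d\,\delta_j^2\,v_m(f_j).\tag{8}$$

**Step 3: Counting.** Lemma 2(a) gives $H_Q(S_m)\le2H$. Put $M=\lceil65H\rceil$, so that $m\ge6M$. If $\sum_{j\le M}v_m(f_j)\le M/2$, then Theorem 1(b) gives $H_Q(S_m)\ge M/32>2H$, a contradiction. Since $b_j$ and $\delta_j$ are nonincreasing, the right side of (8) is therefore at least
$$\tfrac12Mb_M^d\delta_M^2\gtrsim H^{-1/\gamma}(\log H)^{-12}.\qquad∎$$

### B.4 Proof of Theorem 4

For a possible value $a$ of $\tilde\theta$, let $B_a$ be the ball around $a$ with the radius $L/\sqrt n$ from Lemma 3.

**Lemma 5.** *Suppose Assumption 1 holds, $S$ determines $\tilde\theta$, and $\delta\ge n^{-3}$. Suppose that for each $a$ and each $\vartheta\in B_a$ there is a function $\tilde s_{a,\vartheta}$ within $\delta$ of $s_\vartheta$ on $\mathcal X_n$. If $S$ determines all the sums $\sum_i\tilde s_{\tilde\theta,\vartheta}(X_i)$ for samples in $\mathcal X_n^n$, then $\mathcal E_n(S)\le L\delta^2$.*

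Each construction appends features to $S^0$. The appended features vanish outside $\mathcal X_n$.

**(a)** The claim is trivial for bounded $p$, so let $p$ exceed a large constant. We use the better of two constructions, each with at most $p/2$ appended features.

In the first, partition $\mathcal X_n$ into cells of diameter $Lp^{-1/d_X}$ and pool their indicators. On each cell, replace $s_\vartheta$ by its value at one point. Lemma 5 applies with $\delta=Lp^{-1/d_X}$.

In the second, take an $Lp^{-1/d}$-net of $2\Theta_n$ with at most $p/(d(d+3))$ points. At each net point, pool the $d(d+3)/2$ distinct entries of the gradient and Hessian of $\log p_\vartheta(x)$, multiplied by $n^3$ and rounded. These integers are at most $n^4$ in absolute value. Expand $s_\vartheta$ to first order at the nearest net point. Lemma 5 applies with $\delta=Lp^{-2/d}$.

**(b)** Partition $\mathcal X_n$ by a grid of mesh $n^{-2}$. Choose a prime $q\in[n^{2d_X+1},2n^{2d_X+1}]$, and give the cells distinct labels $c(x)\in\mathbb F_q$. Pool the residues of $c(x)^j$ in $\{0,\dots,q-1\}$, for $j=1,\dots,n$. Since $q>n$, Newton's identities recover the multiset of labels from these sums. Lemma 5 applies with $\delta=Ln^{-2}$.

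**(c)** In the second layer, pool the rounded gradient and Hessian at $\tilde\theta$. On $B_{\tilde\theta}$, the first-order expansion of the score has error at most $\delta=L/n$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 1

**(a)** Cancellation in the group gives $H_Q(S_j\mid X_1)=H_Q(S_{j-1})$, so the sum telescopes.

**(b)** Let $\Psi=\mathbb E[\sum_{i\le m}f(X_i)\mid S_m]$. By exchangeability, $\mathbb E[\Psi\mid X_1]=(T_mf)(X_1)$. Let $V_j$ be the variance of the order-$j$ part of the Hoeffding decomposition of $\Psi$. Then
$$\sum_jV_j=m\langle f,T_mf\rangle,\qquad V_1=m\|T_mf\|^2.$$

Given $m+1$ observations, let $\Psi^{(i)}$ be $\Psi$ computed without $X_i$, and put $U=m^{-1}\sum_{i\le m+1}\Psi^{(i)}$. By independence, $\Psi^{(i)}=\mathbb E[\sum_{j\ne i}f(X_j)\mid S_{m+1},X_i]$. Hence
$$\mathbb E[U\mid S_{m+1}]=\mathbb E\Big[\sum_{j\le m+1}f(X_j)\,\Big|\,S_{m+1}\Big].$$
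Each Hoeffding term of order $j$ occurs in $m+1-j$ of the $\Psi^{(i)}$. Also $\binom{m+1}j/\binom mj=(m+1)/(m+1-j)$. Therefore
$$\langle f,T_{m+1}f\rangle\le\frac{\mathbb EU^2}{m+1}=\sum_j\frac{m+1-j}{m^2}V_j\le\frac1m\sum_jV_j-\frac1{m^2}\sum_{j\ge2}V_j,$$
which is the claim.

**(c)** Write $f=(f_1,\dots,f_r)$ and
$$Y=\mathbb E[f(X_1)\mid S_m]=\mathbb E\Big[m^{-1}\sum_if(X_i)\,\Big|\,S_m\Big].$$
Then $\mathbb E[Y^\top f(X_1)]=\mathbb E\|Y\|^2=\tau/m$. For $0\le\lambda\le1$, the Donsker–Varadhan inequality and $\log z\le z-1$ give
$$\mathrm{MI}(X_1;S_m)\ge\frac{\lambda\tau}m-\int\big(\mathbb Ee^{\lambda Y^\top f(x)}-1\big)\,Q(dx).$$

Fix $x$. The variables $z_i=\lambda f(x)^\top f(X_i)/m$ are independent, centred and bounded by $\beta$, with variance $\lambda^2\|f(x)\|^2/m^2$. For $|z|\le\beta\le1$, we have $e^z\le1+z+(1+\beta)z^2/2$. By Jensen's inequality,
$$\mathbb Ee^{\lambda Y^\top f(x)}\le\mathbb Ee^{\sum_iz_i}\le e^y,\qquad y=\frac{(1+\beta)\lambda^2\|f(x)\|^2}{2m}\le\beta.$$
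Now $e^y-1\le(1+\beta)y$ and $Q\|f\|^2=r$. Hence
$$m\,\mathrm{MI}(X_1;S_m)\ge\lambda\tau-\lambda^2r(1+\beta)^2/2.$$
Take $\lambda=\tau/(r(1+\beta)^2)$, which is at most one. ∎

### C.2 Proof of Lemma 2

Write $P=\lambda Q+(1-\lambda)R$. Generate each observation by tossing a coin, using $Q$ on heads and $R$ on tails. With probability at least $1-e^{-\lambda n/8}$, there are at least $\lambda n/2$ heads.

Split the heads into blocks of size $m$, leaving fewer than $m$ over. Let $\mathcal G$ be generated by the coins, the sum of $\phi$ over each block, and all observations outside the blocks. Then $S_n$ is $\mathcal G$-measurable.

**(a)** Condition on the coins and on all observations outside the first block. If that block exists, $S_n$ is conditionally a translate of $S_m$ under $Q$.

**(b)** The perturbation replaces $Q$ by $(1+\varepsilon f)Q$, where $\varepsilon=1/(\lambda\sqrt n)$. It changes neither the coins nor $R$. The $\chi^2$-divergence for one block sum is
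$$\operatorname{Var}\Big(\mathbb E_Q\Big[\prod_{i\le m}(1+\varepsilon f(X_i))\,\Big|\,S_m\Big]\Big)\le2\varepsilon^2m\langle f,T_mf\rangle+2\big\{(1+\varepsilon^2\|f\|^2)^m-1-m\varepsilon^2\|f\|^2\big\}.$$
The last term is $O(m^2/n^2)$. There are at most $n/m$ blocks, and the leftover heads contribute at most $m\varepsilon^2\|f\|^2$ to the KL divergence. So the KL divergence on $\mathcal G$ is $O(\langle f,T_mf\rangle+m/n)$. Pinsker's inequality gives the claim.

**(c)** Under $Q$, put $Z=n^{-1/2}\sum_{j\le m}F(X_j)$ and $a=\mathbb E|\mathbb E[e^{iZ}\mid S_m]|^2$. Conditional expectations given $\mathcal G$ factorize over the blocks. With at least $\lambda n/2$ heads, there are at least $\lambda n/(4m)$ blocks. Hence
$$\mathbb E_P\big|\mathbb E_P[e^{in^{-1/2}\sum_{j\le n}F(X_j)}\mid S_n]\big|^2\le e^{-\lambda n/8}+\exp\{-(1-a)\lambda n/(4m)\}.$$

Let $Z'$ be a conditionally independent copy of $Z$ given $S_m$. Then $\mathbb E(Z-Z')^2=2mv_m(F)/n$ and $|Z-Z'|\le2B\sqrt n$. Hoeffding's inequality, applied to $Z$ and to $Z'$, gives $\mathbb P(|Z-Z'|>1)\le4e^{-c(\log n)^2}$. Since $1-\cos z\ge z^2/3$ on $[-1,1]$,
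$$1-a=\mathbb E[1-\cos(Z-Z')]\ge\frac{2m}{3n}v_m(F)-n^{-4}.$$
The expected conditional variance is thus at least $1-e^{-\lambda v_m(F)/6}-n^{-2}$. The claim follows because $v_m(F)\le B^2$. ∎

### C.3 Proof of Lemma 3

Partition $\mathcal X_n$ by a grid of mesh $\zeta$. Let $e(x)$ be the vector of cell indicators, and put $\mu(\theta)=P_\theta e$. For distinct $\theta,\theta'\in\Theta_n$, let
$$y=\frac{l(\cdot,\theta')-l(\cdot,\theta)}{\|\theta-\theta'\|}.$$
Adding the two KL bounds gives $(P_\theta-P_{\theta'})y\ge\|\theta-\theta'\|/L$.

On $\mathcal X_n$, the function $y$ is bounded by $L$ and is $L$-Lipschitz. Its fourth moments under $P_\theta$ and $P_{\theta'}$ are at most $L$. So it lies within $L(\zeta+n^{-5})$, in $L^2(P_\theta+P_{\theta'})$, of a combination of cell indicators with coefficients at most $L$. Take $\zeta$ to be a sufficiently large negative power of $\log n$. There are then at most $L$ cells, and (3) shows that every secant
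$$v=\frac{\mu(\theta')-\mu(\theta)}{\|\theta'-\theta\|}$$
has norm at least $1/L$.

Write $\theta'=\theta+ru$ with $\|u\|=1$. Then $v=\int_0^1D\mu(\theta+sru)u\,ds$. The first two derivatives of $\mu$ are bounded by $L$, so $v$ is $L$-Lipschitz in the $2d$-dimensional variable $(\theta,r,u)$.

Let $\Gamma$ be a standard Gaussian matrix with $2d+1$ rows. For one fixed power $L_0$ of $\log n$, the following hold.

- For $\xi\le1$, the secants have a $\xi$-net of size at most $(L_0/\xi)^{2d}$.
- Each secant satisfies $\mathbb P(\|\Gamma v\|\le2L_0\xi)\le(2L_0^2\xi)^{2d+1}$.
- With probability at least $3/4$, $\|\Gamma\|\le L_0$.

For a sufficiently small $\xi=1/L$, a union bound gives a matrix with $\|\Gamma\|\le L_0$ and $\|\Gamma v\|\ge L_0\xi$ for all secants. Thus $\|\Gamma\mu(\theta)-\Gamma\mu(\theta')\|\ge\|\theta-\theta'\|/L$ on $\Theta_n$.

Set $S^0=\sum_i\lfloor n\Gamma e(X_i)\rfloor$. For $\theta\in\Theta_n$, Hoeffding's inequality gives $\|S^0/n^2-\Gamma\mu(\theta)\|\le L/\sqrt n$ with probability at least $1-n^{-11}$. A minimizer $\tilde\theta$ of $\|S^0/n^2-\Gamma\mu(\vartheta)\|$ over $\Theta_n\cap n^{-1}\mathbb Z^d$ therefore has the required accuracy. ∎

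### C.4 Proof of Lemma 4

This is a standard Bernstein–von Mises argument. A posterior draw $\theta'$ has the same joint law with $X^{(n)}$ as $\theta$. By Lemma 3, the expected posterior mass of $\{\sqrt n\|\theta'-\theta\|>L_1\}$ is at most $2n^{-10}$, for some power $L_1$ of $\log n$.

With probability $1-O(n^{-10})$, we have $\theta\in\Theta_n$, all $X_j\in\mathcal X_n$, and
$$\|\Delta_n\|\le L,\qquad\Big\|n^{-1}\sum_j\nabla_\theta^2l(X_j,\theta)-I\Big\|\le L/\sqrt n.$$
Here Hoeffding's inequality is applied to the summands restricted to $\mathcal X_n$. The restriction changes their means by at most $Ln^{-10}$.

Enlarge $L_1$ so that, on this event, $N(I^{-1}\Delta_n,I^{-1})$ has mass at most $n^{-10}$ outside $B(0,L_1)$. For $\|u\|\le L_1$, Taylor's theorem and Assumption 1(2) show that the log-posterior density at $\theta+u/\sqrt n$ is
$$\text{const}+u^\top\Delta_n-\tfrac12u^\top Iu+O(L/\sqrt n).$$
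By (4), the expected squared total variation between the posterior law of $\sqrt n(\theta'-\theta)$ and this Gaussian is at most $L/n$. Taking characteristic functions proves the lemma. ∎

### C.5 Proof of Lemma 5

Let $(\theta,X^{(n)})$ and $(\theta',X'^{(n)})$ be conditionally independent copies given $S$. They share the value $a$ of $\tilde\theta$. By (1), $\mathcal E_n(S)$ is half the expected $D_n$ between their two full-data posteriors.

Put $r_{a,\vartheta}=(s_\vartheta-\tilde s_{a,\vartheta})\mathbf 1_{\mathcal X_n}$. There are polynomially many pairs $(a,\vartheta)$ with $\vartheta$ in a fixed $n^{-4}$-net of $B_a$. By Hoeffding's inequality and a union bound, with probability $1-O(n^{-10})$ all these pairs satisfy
$$\Big\|\sum_ir_{a,\vartheta}(X_i)-nP_\theta r_{a,\vartheta}\Big\|\le L\delta\sqrt n,$$
and the same holds for the primed copy. With probability $1-O(n^{-10})$, all observations also lie in $\mathcal X_n$, and $\theta,\theta'\in\Theta_n\cap B_a$. On this event, (3) gives
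$$n\|(P_\theta-P_{\theta'})r_{a,\vartheta}\|\le L\delta\sqrt n.$$

The sums of $\tilde s_{a,\vartheta}$ over the two samples agree. Moving from the net to an arbitrary $\vartheta$ changes a sum of scores by at most $Ln^{-3}$. Therefore
$$\sup_{\vartheta\in B_a}\Big\|\sum_is_\vartheta(X_i)-\sum_is_\vartheta(X_i')\Big\|\le L\delta\sqrt n.$$
This difference is the gradient of the log-ratio of the two posterior densities, so that log-ratio oscillates by at most $L\delta$ on $B_a$. By Lemma 3, each posterior has expected mass at most $n^{-10}$ outside $B_a$. Inequality (4) gives $\mathcal E_n(S)\le L\delta^2+O(n^{-10})\le L\delta^2$. ∎
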